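\documentclass{article}
\usepackage{amsthm,geometry}
\usepackage{amsmath,amssymb,mathtools,bm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Necessary and sufficient conditions for the bias asymptotics\\ of the plug-in Shannon entropy estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
On a countably infinite alphabet, the bias of the plug-in estimator of the Shannon entropy is governed by the small frequencies.
Hashino and Tsukuda showed that the absolute bias $b_n$ satisfies $b_n\sim C_\alpha V(n)/n$ if the number $V(n)$ of frequencies of size at least $1/n$ varies regularly with index $\alpha\in(0,1)$.
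We prove that this hypothesis is also necessary: it follows from the asymptotic formula, and also from regular variation of $b_n$ with index $\alpha-1$.
We settle the boundary indices $0$ and $1$, and we give necessary and sufficient conditions for the formula to hold with a prescribed remainder or second-order term.
The proofs use Poissonization and a series formula that continues $C_\alpha$ to complex $\alpha$.
In particular, for every distribution with infinite support and finite entropy, $nb_n/V(n)$ has a limit in $[0,\infty]$ if and only if $b_n$ varies regularly.
\end{abstract}

\section{Introduction}
The entropy of the empirical distribution, or plug-in estimator, is the most familiar estimator of the Shannon entropy.
On a finite alphabet its bias has order $1/n$, with a coefficient found by Miller~\cite{Miller} and Basharin~\cite{Basharin}.
On an infinite alphabet the decay is slower and depends on the tail of the distribution.
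Antos and Kontoyiannis~\cite{AK} obtained rates of convergence for polynomial tails.
Merhav and Sason~\cite{MS} and Mesner~\cite{Mesner} derived exact expressions for the mean of the estimator from an integral representation of the logarithm.
The most precise asymptotic result that we know is due to Hashino and Tsukuda~\cite{HT}.
In the regularly varying occupancy model of Karlin~\cite{Karlin}, with index $\alpha\in(0,1)$, they found the leading term of the bias and expressed its constant $C_\alpha$ as an integral.
Their theorem gives a sufficient condition, excludes the indices $0$ and $1$, and has no error term.

We determine exactly when their formula holds, and how accurately.
For $0\le\alpha<1$, the formula is equivalent to regular variation of the frequencies, to regular variation of the bias, and to a corresponding formula involving the expected number of observed categories.
At $\alpha=1$ the equivalence survives if regular variation of the frequencies is replaced by a strictly weaker condition.
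We also show that the error in the formula has a given order, or a given leading term, precisely when the deviation of the frequencies from exact scaling does.
A version of the formula with upper and lower limits holds without any regularity.
Along the way we prove the monotonicity of $C_\alpha$ observed numerically in~\cite{HT}.

Converse statements of these kinds are called Tauberian and Mercerian theorems.
For the expected number of observed categories, they are discussed by Gnedin et al.~\cite{GHP}.
The general theory is due to Wiener, Drasin and Shea~\cite{DS}, Jordan~\cite{Jordan}, and Bingham and Inoue~\cite{BI}, among others; see \cite[Chapters 4 and 5]{BGT}, and see \cite{OW} for related theorems with remainder.
We borrow from this theory the use of Wiener's theorem and the classical resolvent method for convolution equations.
The kernel associated with the entropy changes sign, so the results for non-negative kernels do not apply directly.
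The main new ingredients are a restriction on the complex values of its Mellin transform (Lemma~\ref{lem:roots}) and a positivity property that appears after integration (Lemma~\ref{lem:pos}).

Section~\ref{sec:setting} fixes the notation.
Section~\ref{sec:pois} describes the Poissonized bias and the constant $C_\alpha$.
The theorems and some examples are in Section~\ref{sec:main}, and Section~\ref{sec:proof} contains the proofs.

\section{Setting}\label{sec:setting}
Let $\bm p=(p_j)_{j\ge1}$ be a probability distribution with entropy $H(\bm p)\coloneqq-\sum_jp_j\log p_j$.
Our only standing hypothesis is the following.

\begin{ass}\label{ass}
Every $p_j$ is positive, and $H(\bm p)<\infty$.
\end{ass}

The frequencies are described by the counting function
\[
V(t)\coloneqq\#\{j: tp_j\ge1\}\qquad(t>0),
\]
which is written $\vec\nu(1/t)$ in \cite{GHP,HT}.
It is non-decreasing and right-continuous, vanishes on $(0,1]$, tends to infinity, and satisfies $V(t)\le t$.
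Its order of growth is
\[
\alpha^*\coloneqq\limsup_{t\to\infty}\frac{\log V(t)}{\log t}\in[0,1].
\]
For a measurable and eventually positive function $f$, we write $f\in\RV_\rho$ if $f(\lambda t)/f(t)\to\lambda^\rho$ as $t\to\infty$ for every $\lambda>0$.
Members of $\RV_0$ are called slowly varying.
A sequence $(a_n)$ belongs to $\RV_\rho$ if $t\mapsto a_{\lfloor t\rfloor}$ does.
The model of \cite{HT} is the case $V\in\RV_\alpha$ with $0<\alpha<1$, in which the entropy is automatically finite.

Let $X_{n,j}$ count the occurrences of category $j$ in $n\ge2$ independent draws from $\bm p$.
The plug-in estimator and the number of observed categories are
\[
\hat H_n\coloneqq-\sum_{j\ge1}\frac{X_{n,j}}n\log\frac{X_{n,j}}n,
\qquad K_n\coloneqq\#\{j:X_{n,j}\ge1\}.
\]
We study the absolute bias and, for large $n$, its normalized version:
\[
b_n\coloneqq H(\bm p)-\E[\hat H_n],\qquad R_n\coloneqq\frac{nb_n}{V(n)}.
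\]

\section{Poissonization}\label{sec:pois}
Let $P_y$ denote a Poisson variable with mean $y$.
As in \cite{HT}, replace $X_{n,j}/n$ by $P_{tp_j}/t$ in the definition of $\hat H_n$.
The resulting estimator has absolute bias $B(t)/t$, where
\[
B(t)\coloneqq\sum_{j\ge1}\phi(tp_j),\qquad \phi(y)\coloneqq\E[P_y\log P_y]-y\log y .
\]
The Poissonized counterpart of $\E[K_n]$ is $\Phi(t)\coloneqq\sum_j(1-e^{-tp_j})$.
We return to a fixed sample size by means of a known estimate.

\begin{lem}[\cite{HT}, Lemma 3.1]\label{lem:depois}
Under Assumption~\ref{ass}, $|nb_n-B(n)|\le1$ for all $n\ge2$.
\end{lem}

To describe $\phi$, we use the absolute values of the Gregory coefficients,
\[
g_k\coloneqq\frac1{(k+1)!}\int_0^1s\prod_{i=1}^k(i-s)\dd s\qquad(k\ge0),
\]
so that $g_0=1/2$, $g_1=1/12$, $g_2=1/24$, and all $g_k$ are positive.
Put
\[
w(u)\coloneqq\sum_{k\ge0}g_ku^k\quad(0\le u<1),\qquad w(u)\coloneqq\frac1u\quad(u\ge1).
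\]
For $-1<\Re z<1$, define
\begin{equation}\label{eq:AC}
A(z)\coloneqq\frac1{1-z}-\sum_{k\ge1}\frac{kg_k}{k+z},\qquad C(z)\coloneqq\Gamma(1-z)A(z).
\end{equation}

\begin{lem}\label{lem:rep}
We have $\sum_{k\ge0}g_k=1$ and
\begin{equation}\label{eq:rep}
\phi(y)=y\int_0^\infty e^{-yu}w(u)\dd u\qquad(y>0).
\end{equation}
For $-1<\Re z<1$, the integral $\int_0^\infty y^{-z}\phi'(y)\dd y$ converges absolutely and equals $C(z)$.
\end{lem}

Write $A_\alpha\coloneqq A(\alpha)$ and $C_\alpha\coloneqq C(\alpha)$ for $0\le\alpha<1$, and set $C_1\coloneqq\infty$.
The function $\psi$ of \cite{HT} is $\phi'$, so $C_\alpha$ agrees with their constant when $0<\alpha<1$.
The converse theorems depend on the behavior of $C$ off the real axis.

\begin{lem}\label{lem:roots}
\leavevmode
\begin{enumerate}
\item[(a)] Both $A$ and $C$ have a positive derivative on $[0,1)$ and map this interval onto $[1/2,\infty)$.
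\item[(b)] If $0\le\Re z<1$ and $\Im z\ne0$, then $C(z)\notin\{0\}\cup[1/2,\infty)$.
\end{enumerate}
\end{lem}

\section{Main results}\label{sec:main}
Our first theorem characterizes the regularly varying occupancy model in terms of the bias.

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass}, the following are equivalent for each $\alpha\in[0,1)$:
\begin{enumerate}
\item[(i)] $V\in\RV_\alpha$;
\item[(ii)] $(b_n)\in\RV_{\alpha-1}$;
\item[(iii)] $b_n\sim C_\alpha V(n)/n$;
\item[(iv)] $b_n\sim A_\alpha\E[K_n]/n$.
\end{enumerate}
\end{thm}

The result of \cite{HT} is the implication (i)$\Rightarrow$(iii) for $0<\alpha<1$.
Since $A_0=1/2$, the case $\alpha=0$ shows that the Miller--Madow estimator $\hat H_n+(K_n-1)/(2n)$ has bias $o(b_n)$ if and only if $V$ is slowly varying.

At the other boundary, the relevant function is
\[
T(t)\coloneqq\sum_{j:\,tp_j<1}p_j\log\frac1{tp_j}.
\]

\begin{thm}\label{thm:one}
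Under Assumption~\ref{ass}, the following are equivalent:
\[
\text{(i) }T\in\RV_0;\qquad
\text{(ii) }(b_n)\in\RV_0;\qquad
\text{(iii) }R_n\to\infty;\qquad
\text{(iv) }nb_n/\E[K_n]\to\infty.
\]
They imply $b_n\sim T(n)$.
They hold if $V(t)=tL(t)$ with $L\in\RV_0$, and in that case
\[
b_n\sim\int_n^\infty\frac{L(s)}s\log\frac sn\dd s.
\]
\end{thm}

\begin{rem}
These conditions do not imply $V\in\RV_1$.
For each $k\ge1$, let $\lceil2^k/k^3\rceil$ frequencies equal $a2^{-k}$, where $a$ is the normalizing constant.
The entropy is finite and $T(t)\sim a(\log2)^2/(2\log t)$, but $V$ is constant on each interval $[2^k/a,2^{k+1}/a)$.
\end{rem}

The constant $C_\alpha$ constrains the bias even when the frequencies have no regularity.
The next inequality is an analogue of P\'olya's inequality for convolutions with non-negative kernels; see \cite[Chapter 5]{BGT}.

\begin{thm}\label{thm:all}
Every distribution satisfying Assumption~\ref{ass} obeys
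\[
\frac12\le\liminf_{n\to\infty}R_n\le C_{\alpha^*}\le\limsup_{n\to\infty}R_n.
\]
Moreover, $R_n$ has a limit in $[0,\infty]$ if and only if $(b_n)$ is regularly varying.
The limit is then $C_{\alpha^*}$ and the index is $\alpha^*-1$.
\end{thm}

We turn to the accuracy of the formula in Theorem~\ref{thm:main}(iii).
The deviation of $V$ from exact scaling with index $\alpha$ is measured by
\[
\Delta(t,\lambda)\coloneqq V(\lambda t)-\lambda^\alpha V(t).
\]

\begin{thm}\label{thm:rate}
Suppose that Assumption~\ref{ass} is satisfied.
Let $\alpha,\beta\in[0,1)$, and let $\varrho\in\RV_\beta$ with $\varrho(t)\ge1$ for large $t$.
\begin{enumerate}
\item[(a)] We have $nb_n=C_\alpha V(n)+O(\varrho(n))$ if and only if
$\sup_{1\le\lambda\le2}|\Delta(t,\lambda)|=O(\varrho(t))$ as $t\to\infty$.
\item[(b)] Suppose that $\varrho(t)\to\infty$, and let $c\in\mathbb R$. Then
\[
nb_n=C_\alpha V(n)+\left(c\,\frac{C_\beta-C_\alpha}{\beta-\alpha}+o(1)\right)\varrho(n)
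\]
if and only if, locally uniformly in $\lambda>0$,
\[
\lim_{t\to\infty}\frac{\Delta(t,\lambda)}{\varrho(t)}=c\,\frac{\lambda^\beta-\lambda^\alpha}{\beta-\alpha}.
\]
For $\beta=\alpha$, the two difference quotients stand for $C'(\alpha)$ and $\lambda^\alpha\log\lambda$.
\end{enumerate}
\end{thm}

When $\varrho=o(V)$ and $c\ne0$, the condition in (b) is second-order regular variation of $V$; see \cite{dHS}.
For power remainders, part (a) takes a simple form.

\begin{cor}\label{cor:power}
Under Assumption~\ref{ass}, let $0\le\beta<\alpha<1$.
Then $nb_n=C_\alpha V(n)+O(n^\beta)$ if and only if $V(t)=at^\alpha+O(t^\beta)$ for some $a\ge0$.
\end{cor}

For example, the Zeta distribution $p_j=j^{-1/\alpha}/\zeta(1/\alpha)$ simulated in \cite{HT} has $V(t)=\lfloor(t/\zeta(1/\alpha))^\alpha\rfloor$, and so
\[
b_n=C_\alpha\zeta(1/\alpha)^{-\alpha}n^{\alpha-1}+O(n^{-1}).
\]
For the geometric distribution with ratio $q$, part (a) with $\alpha=\beta=0$ gives
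\[
b_n=\frac{\log n}{2n\log(1/q)}+O(n^{-1}).
\]
If $V(t)=t^\alpha(\log t)^c+O(1)$ with $0<\alpha<1$, part (b) gives $R_n=C_\alpha+(cC'(\alpha)+o(1))/\log n$.
The convergence is therefore only logarithmic when $c\neq0$.

\section{Proofs}\label{sec:proof}
Assumption~\ref{ass} is in force throughout, and $M$ denotes a finite constant that may change from line to line.
From \cite{BGT} we use the uniform convergence theorem, Karamata's theorem, and Potter's bounds.
The last of these states that, for $\varrho\in\RV_\beta$ and $\sigma_1<\beta<\sigma_2$, there is $t_0$ such that
\begin{equation}\label{eq:potter}
\varrho(\lambda t)\le2\varrho(t)\max\{\lambda^{\sigma_1},\lambda^{\sigma_2}\}\qquad(t\ge t_0,\ \lambda t\ge t_0).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:rep}}
\begin{proof}[Proof of Lemma~\ref{lem:rep}]
For $0<u<1$, the binomial series gives
\begin{equation}\label{eq:greg}
\frac u{-\log(1-u)}=\int_0^1(1-u)^s\dd s=1-\sum_{k\ge0}g_ku^{k+1}=1-uw(u).
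\end{equation}
Letting $u\uparrow1$ shows that $\sum_kg_k=1$.
Thus $w$ is absolutely continuous and increases from $1/2$ to $1$ on $[0,1]$.

Put $\Psi(y)\coloneqq\phi(y)/y=\E[\log(P_y+1)]-\log y$.
Jensen's inequality gives $\phi\ge0$ and $\E[\log(P_y+1)]\le\log(y+1)$. Hence
\begin{equation}\label{eq:phibounds}
y\max\{0,-\log y\}\le\phi(y)\le y\log(1+1/y).
\end{equation}
As in \cite{MS,Mesner}, we represent the logarithm by Frullani's integral, here in the form
\[
\log(k+1)=\int_0^1\frac{1-(1-u)^k}{-\log(1-u)}\dd u.
\]
Set $k=P_y$, take expectations using $\E[(1-u)^{P_y}]=e^{-yu}$, and differentiate in $y$.
By \eqref{eq:greg},
\[
\Psi'(y)=\int_0^1e^{-yu}(1-uw(u))\dd u-\frac1y=-\int_0^\infty ue^{-yu}w(u)\dd u.
\]
Since $\Psi(y)\to0$ as $y\to\infty$ by \eqref{eq:phibounds}, integration over $(y,\infty)$ proves \eqref{eq:rep}.

Integrating by parts and using $\int_0^\infty w'(u)\dd u=-1/2$, we obtain
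\begin{equation}\label{eq:phiw}
\phi(y)=\frac12+\int_0^\infty e^{-yu}w'(u)\dd u=-\int_0^\infty(1-e^{-yu})w'(u)\dd u.
\end{equation}
In particular, $\phi'(y)=-\int_0^\infty ue^{-yu}w'(u)\dd u$.
Because $\int_0^\infty u^\sigma|w'(u)|\dd u<\infty$ for $-1<\sigma<1$, Fubini's theorem gives absolute convergence and
\[
\int_0^\infty y^{-z}\phi'(y)\dd y=-\Gamma(1-z)\int_0^\infty u^zw'(u)\dd u=\Gamma(1-z)A(z).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:roots}}
\begin{proof}[Proof of Lemma~\ref{lem:roots}]
(a) We have $A(0)=1/2$ and $A(\sigma)\to\infty$ as $\sigma\uparrow1$. Also
\[
A'(\sigma)=\frac1{(1-\sigma)^2}+\sum_{k\ge1}\frac{kg_k}{(k+\sigma)^2}>0.
\]
The factor $\Gamma(1-\sigma)$ equals $1$ at $\sigma=0$ and increases on $[0,1)$, so the assertion for $C$ follows.

(b) By conjugation, we may take $z=\sigma+i\tau$ with $\tau>0$. Then
\[
\Im A(z)=\tau\left(\frac1{|1-z|^2}+\sum_{k\ge1}\frac{kg_k}{|k+z|^2}\right)>0.
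\]
Thus $A(z)$ has an argument in $(0,\pi)$, and $C(z)\ne0$.
We estimate the argument of $C(z)$ for small $\tau$ and its modulus for large $\tau$.

Suppose that $\tau\le3/2$.
Let $\gamma$ be Euler's constant.
The product $\Gamma(1-z)=e^{\gamma z}\prod_{j\ge1}(1-z/j)^{-1}e^{-z/j}$ shows that one argument of $\Gamma(1-z)$ is
\[
\vartheta\coloneqq\gamma\tau+\sum_{j\ge1}\left(\arctan\frac\tau{j-\sigma}-\frac\tau j\right).
\]
The term $j=1$ is less than $\pi/2-\tau$, and each later term is at most $\tau/(j-1)-\tau/j$.
Hence $\vartheta<\gamma\tau+\pi/2<\pi$.
For a lower bound, replace $\sigma$ by $0$ and use $\arctan x\ge x-x^3/3$ in the terms $j\ge2$:
\[
\frac\vartheta\tau\ge\gamma-1+\frac{\arctan\tau}\tau-\frac{\tau^2}3(\zeta(3)-1).
\]
The right side decreases in $\tau$, and at $\tau=3/2$ it exceeds $0.57-1+0.65-0.16>0$.
So $C(z)$ has an argument in $(0,2\pi)$ and is not a positive number.

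Suppose that $\tau\ge3/2$.
Since $\sum_{k\ge1}g_k=1/2$,
\[
|A(z)|=\left|\frac{1+z}{2(1-z)}+\sum_{k\ge1}\frac{g_kz}{k+z}\right|
\le\frac{\sqrt{4+\tau^2}}{2\tau}+\frac12\le\frac43.
\]
With $a=2-\sigma\in(1,2]$ we have $\Gamma(a)\le1$, and therefore
\[
|\Gamma(2-z)|^2=\Gamma(a)^2\prod_{j\ge0}\left(1+\frac{\tau^2}{(a+j)^2}\right)^{-1}
\le\prod_{j\ge2}\left(1+\frac{\tau^2}{j^2}\right)^{-1}
=(1+\tau^2)\frac{\pi\tau}{\sinh\pi\tau}.
\]
Now $|\Gamma(1-z)|\le|\Gamma(2-z)|/\tau$.
The decreasing function $\pi\tau/\sinh\pi\tau$ equals $0.0846\ldots<1/11$ at $\tau=3/2$.
Consequently,
\[
|C(z)|^2\le\frac{16}9\cdot\frac{13}9\cdot\frac1{11}=\frac{208}{891}<\frac14.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
For functions on $(0,\infty)$, define the multiplicative convolution and the Mellin transform by
\[
(f*U)(t)\coloneqq\int_0^\infty f(y)U(t/y)\frac{\dd y}y,\qquad
\tilde f(z)\coloneqq\int_0^\infty f(y)y^{-z}\frac{\dd y}y.
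\]
We call $f$ a \emph{kernel on} $[\sigma_1,\sigma_2]$ if $\tilde f(z)$ converges absolutely for $\sigma_1\le\Re z\le\sigma_2$.
The functions
\[
\chi(y)\coloneqq y\phi'(y),\qquad\chi_0(y)\coloneqq ye^{-y},\qquad
m(y)\coloneqq-\frac{w'(1/y)}y=
\begin{cases}y&(y<1),\\-\sum_{k\ge1}kg_ky^{-k}&(y>1)\end{cases}
\]
are kernels on every compact subinterval of $(-1,1)$.
Their transforms are $C(z)$, $\Gamma(1-z)$ and $A(z)$, respectively.
We need four lemmas, the first of which collects elementary facts.

\begin{lem}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] The function $B(t)/t$ is decreasing and at most $H(\bm p)+\log(1+1/t)$. Also $V\le2B$ and $V\le2\Phi$.
\item[(b)] We have $B=\chi*V=m*\Phi$ and $\Phi=\chi_0*V$. Both $|\chi|*V$ and $|m|*\Phi$ are at most $B+\Phi$.
\item[(c)] Uniformly for $|t-n|\le1$, we have $B(t)=nb_n+O(1)$ and $\Phi(t)=\E[K_n]+O(1)$.
\end{enumerate}
\end{lem}

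\begin{proof}
(a) The first sentence follows from \eqref{eq:rep}, \eqref{eq:phibounds} and $1+1/(tp_j)\le(1+1/t)/p_j$.
By \eqref{eq:phiw}, $\phi=\frac12+r_1-r_2$, where
\[
r_1(y)\coloneqq\int_0^1e^{-yu}w'(u)\dd u,\qquad r_2(y)\coloneqq\int_1^\infty e^{-yu}u^{-2}\dd u.
\]
For $y,u\ge1$ we have $e^{-yu}\le e^{-y}e^{1-u}\le e^{-y}/u$. Hence
\begin{equation}\label{eq:r}
0\le r_2(y)\le e^{-y}/2\le r_1(y)\qquad(y\ge1).
\end{equation}
Thus $\phi\ge1/2$ on $[1,\infty)$, which gives $V\le2B$.
Likewise $1-e^{-1}>1/2$ gives $V\le2\Phi$.

(b) By \eqref{eq:phiw} and $\int_0^1w'(u)\dd u=1/2$,
\[
\int_0^x|\phi'(y)|\dd y\le\int_0^\infty(1-e^{-xu})|w'(u)|\dd u\le\phi(x)+1-e^{-x}.
\]
Summing over $x=tp_j$ and noting that $\#\{j:tp_j\ge y\}=V(t/y)$ proves the two bounds.
The identities follow by summing $\phi(x)=\int_0^x\phi'(y)\dd y$, \eqref{eq:phiw}, and $1-e^{-x}=\int_0^xe^{-y}\dd y$ in the same way.

(c) We have $\phi'\ge-\int_0^1w'(u)\dd u=-1/2$. Together with (a), this gives
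\[
-(t-s)/2\le B(t)-B(s)\le(t-s)B(1)\qquad(1\le s<t).
\]
Lemma~\ref{lem:depois} now yields the first estimate.
For the second, $\Phi$ is $1$-Lipschitz, and $|\E[K_n]-\Phi(n)|\le1$ because
$0\le e^{-nx}-(1-x)^n\le nx^2e^{-nx}\le x$ on $[0,1]$.
\end{proof}

\begin{rem}\label{rem:transfer}
Lemma~\ref{lem:basic} allows us to work with a real sample size.
Since $B$ and $\Phi$ tend to infinity, $(b_n)\in\RV_{\alpha-1}$ is equivalent to $B\in\RV_\alpha$, and $nb_n/\E[K_n]$ has the same upper and lower limits as $B/\Phi$.
Since $V(n)\le V(t)\le V(n+1)$ for $n\le t\le n+1$, the ratio $R_n$ has the same upper and lower limits as $B/V$.
Finally, for $0\le\alpha<1$ put
\[
D_\alpha(t)\coloneqq B(t)-C_\alpha V(t),\qquad d_n\coloneqq nb_n-C_\alpha V(n).
\]
Then $D_\alpha(n)=d_n+O(1)$, and $d_{n+1}-M\le D_\alpha(t)\le d_n+M$ for $n\le t\le n+1$.
\end{rem}

The next lemma is a standard pair of Abelian and Tauberian statements; compare \cite[Chapter 4]{BGT}.
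Its local boundedness hypothesis holds for $U=V,\Phi,D_\alpha$ whenever $\sigma_1<1$, by Lemma~\ref{lem:basic}(a) and $\Phi(t)\le t$.

\begin{lem}\label{lem:AT}
Let $f$ be a real kernel on $[\sigma_1,\sigma_2]$, and let $\varrho\in\RV_\beta$ with $\sigma_1<\beta<\sigma_2$.
Let $U$ be measurable, with $U=O(\varrho)$ at infinity and $t^{-\sigma_1}U(t)$ bounded on bounded subsets of $(0,\infty)$.
\begin{enumerate}
\item[(a)] We have $f*U=O(\varrho)$. If $U/\varrho\to c$, then $(f*U)/\varrho\to c\tilde f(\beta)$.
\item[(b)] If $U$ is non-decreasing, $\tilde f$ has no zero on $\Re z=\beta$, and $f*U\sim\varrho$, then $U\sim\varrho/\tilde f(\beta)$.
\end{enumerate}
\end{lem}

\begin{proof}
For large $t$ and all $\lambda>0$,
\begin{equation}\label{eq:dom}
|U(\lambda t)|/\varrho(t)\le M\max\{\lambda^{\sigma_1},\lambda^{\sigma_2}\}.
\end{equation}
This follows from \eqref{eq:potter} if $\lambda t\ge t_0$, with $t_0$ large.
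Otherwise it follows from $|U(\lambda t)|\le M(\lambda t)^{\sigma_1}$ and $t^{\sigma_1}=o(\varrho(t))$.
Part (a) is a consequence of \eqref{eq:dom} and dominated convergence.

For (b), take any sequence $t_i\to\infty$.
By Helly's theorem, along a subsequence, $U(\lambda t_i)/\varrho(t_i)$ converges to a non-decreasing function $U_\infty(\lambda)$ at every continuity point of $U_\infty$.
We have $|U_\infty(\lambda)|\le M\lambda^\beta$ because $U=O(\varrho)$, and $(f*U_\infty)(\lambda)=\lambda^\beta$ by \eqref{eq:dom}.
Thus the bounded function $e^{-\beta x}U_\infty(e^x)-1/\tilde f(\beta)$ has zero convolution on $\mathbb R$ with the integrable function $e^{-\beta x}f(e^x)$, whose Fourier transform has no zeros.
Wiener's theorem states that the translates of such an integrable function span a dense subspace of $L^1(\mathbb R)$.
Hence $U_\infty(\lambda)=\lambda^\beta/\tilde f(\beta)$ almost everywhere, and everywhere by monotonicity.
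Taking $\lambda=1$ proves (b).
\end{proof}

For $0\le\alpha<1$, put $h_\alpha(y)\coloneqq y^\alpha I\{y\ge1\}$ and
\begin{equation}\label{eq:G}
G_\alpha(t)\coloneqq(h_\alpha*D_\alpha)(t)=t^\alpha\int_0^tD_\alpha(s)s^{-\alpha-1}\dd s.
\end{equation}
The integral converges absolutely by Lemma~\ref{lem:basic}(a).
Although $D_\alpha$ may take both signs, $G_\alpha$ always controls $V$.

\begin{lem}\label{lem:pos}
For $0\le\alpha<1$ and $t>0$, we have $G_\alpha(t)>0$ and $G_\alpha(t)\ge V(t)/2$.
\end{lem}

\begin{proof}
By Fubini's theorem, $G_\alpha(t)=\sum_jQ(tp_j)$, where
\[
Q(y)\coloneqq y^\alpha\int_0^y\bigl(\phi(s)-C_\alpha I\{s\ge1\}\bigr)s^{-\alpha-1}\dd s.
\]
Since $Q>0$ on $(0,1]$, it is enough to prove $Q\ge1/2$ on $[1,\infty)$.
Let $r\coloneqq\phi-1/2=r_1-r_2$.
As $w'$ is integrable and bounded near $0$, we have $r(s)=O(1/s)$ at infinity.
Put
\[
a\coloneqq\int_0^1\phi(s)s^{-\alpha-1}\dd s+\int_1^\infty r(s)s^{-\alpha-1}\dd s.
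\]
Integrating $C_\alpha=\int_0^\infty s^{-\alpha}\phi'(s)\dd s$ by parts on $(0,1)$ and on $(1,\infty)$ gives $C_\alpha=1/2+\alpha a$.
Therefore, for $y\ge1$,
\begin{align*}
Q(y)&=y^\alpha\left(a-\int_y^\infty r(s)s^{-\alpha-1}\dd s-a(1-y^{-\alpha})\right)\\
&=\int_0^1\phi(s)s^{-\alpha-1}\dd s+\int_1^\infty\bigl(r(s)-r(ys)\bigr)s^{-\alpha-1}\dd s.
\end{align*}
By \eqref{eq:phibounds}, the first integral is at least $\int_0^1(-\log s)\dd s=1$.
Since $r_1$ is decreasing, \eqref{eq:r} gives $r(s)-r(ys)\ge-r_2(s)\ge-e^{-s}/2$.
Thus $Q(y)\ge1-1/(2e)>1/2$.
\end{proof}

The last lemma recovers $V$ from the error $D_\alpha$.

\begin{lem}\label{lem:inv}
Let $0\le\alpha\le\sigma_0<1$, and suppose that $V(t)=O(t^{\sigma_0})$.
There are $\sigma_1<0$, $\sigma_2>\sigma_0$ and a real kernel $\theta$ on $[\sigma_1,\sigma_2]$ such that, everywhere on $(0,\infty)$,
\begin{equation}\label{eq:inv}
V=\frac{G_\alpha}{C'(\alpha)}-\frac{D_\alpha}{C_\alpha}+\theta*D_\alpha.
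\end{equation}
\end{lem}

\begin{proof}
Fix $\sigma_0<\sigma_2<\sigma_3<1$.
In the strip $-1/2\le\Re z\le\sigma_3$ the function $A$ is bounded.
By Stirling's formula, $C(z)$ decays exponentially as $|\Im z|\to\infty$, uniformly in this strip.
Hence $C-C_\alpha$ has finitely many zeros there.
By Lemma~\ref{lem:roots}, the only one with $\Re z\ge0$ is a simple zero at $\alpha$.
So there is $\eta\in(0,1/2)$ such that
\[
\Theta(z)\coloneqq\frac1{C(z)-C_\alpha}+\frac1{C_\alpha}=\frac{C(z)}{C_\alpha(C(z)-C_\alpha)}
\]
is holomorphic on $-\eta\le\Re z\le\sigma_3$, except for a simple pole at $\alpha$ with residue $1/C'(\alpha)$.
It also decays exponentially.
For $\sigma\in\{-\eta,\sigma_2,\sigma_3\}$, define
\[
J_\sigma(y)\coloneqq\frac1{2\pi}\int_{-\infty}^\infty\Theta(\sigma+i\tau)y^{\sigma+i\tau}\dd\tau.
\]
This function is real, and $|J_\sigma(y)|\le My^\sigma$.
The residue theorem gives
\[
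J_{\sigma_2}(y)=J_{\sigma_3}(y)=J_{-\eta}(y)+y^\alpha/C'(\alpha).
\]
Thus $\theta\coloneqq J_{\sigma_2}-h_\alpha/C'(\alpha)$ satisfies $|\theta(y)|\le M\min\{y^{\sigma_3},y^{-\eta}\}$.
It is a kernel on $[\sigma_1,\sigma_2]$ with $\sigma_1=-\eta/2$.
On the line $\Re z=\sigma_2$, Fourier inversion gives $\tilde\theta+\tilde h_\alpha/C'(\alpha)=\Theta$.

The function $t^{-\sigma_2}V(t)$ is bounded and integrable with respect to $\mathrm dt/t$.
So is $t^{-\sigma_2}D_\alpha(t)$, because $D_\alpha=\chi*V-C_\alpha V$.
On the same line we therefore have $\tilde D_\alpha=(C-C_\alpha)\tilde V$, that is,
\[
\tilde V=\left(\frac{\tilde h_\alpha}{C'(\alpha)}-\frac1{C_\alpha}+\tilde\theta\right)\tilde D_\alpha.
\]
Uniqueness of Fourier transforms proves \eqref{eq:inv} almost everywhere.
After multiplication by $t^{-\sigma_2}$, the term $\theta*D_\alpha$ is a convolution of an integrable function with a bounded one, so it is continuous.
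Both sides of \eqref{eq:inv} are thus right-continuous, and they agree everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use Remark~\ref{rem:transfer} throughout.

\emph{(i) implies (ii), (iii) and (iv).}
Apply Lemma~\ref{lem:AT}(a) with $U=\varrho=V$ and $f=\chi,\chi_0$.
This gives $B\sim C_\alpha V$ and $\Phi\sim\Gamma(1-\alpha)V$, and the three assertions follow.

\emph{(ii) implies (i).}
Here $\chi*V=B\in\RV_\alpha$ and $V\le2B$.
By Lemma~\ref{lem:roots}, $\tilde\chi=C$ has no zero on $\Re z=\alpha$.
Lemma~\ref{lem:AT}(b) gives $V\sim B/C_\alpha$.

\emph{(iii) implies (i).}
The hypothesis says $D_\alpha=o(V)$, so $D_\alpha=o(G_\alpha)$ by Lemma~\ref{lem:pos}.
For each $\lambda>0$, \eqref{eq:G} then gives
\begin{equation}\label{eq:logder}
\log\frac{G_\alpha(\lambda t)}{\lambda^\alpha G_\alpha(t)}=\int_t^{\lambda t}\frac{D_\alpha(s)}{G_\alpha(s)}\frac{\dd s}s\longrightarrow0.
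\end{equation}
Hence $G_\alpha\in\RV_\alpha$.
Since $V\le2G_\alpha$, Lemma~\ref{lem:inv} applies with any $\sigma_0\in(\alpha,1)$.
By Lemma~\ref{lem:AT}(a), $\theta*D_\alpha=o(G_\alpha)$.
Now \eqref{eq:inv} shows that $V\sim G_\alpha/C'(\alpha)$.

\emph{(iv) implies (ii).}
Let $F\coloneqq h_\alpha*(B-A_\alpha\Phi)$.
Because $h_\alpha*(B+\Phi)$ is finite, Lemma~\ref{lem:basic}(b) and Fubini's theorem give $F=f*\Phi$, where $f\coloneqq h_\alpha*m-A_\alpha h_\alpha$.
Using $\tilde m(\alpha)=A_\alpha$, we compute
\[
f(y)=\frac y{1-\alpha}\quad(y<1),\qquad
f(y)=-y^\alpha\int_y^\infty m(s)s^{-\alpha-1}\dd s=\sum_{k\ge1}\frac{kg_k}{k+\alpha}y^{-k}\quad(y\ge1).
\]
Thus $f$ is a positive kernel on every compact subinterval of $(-1,1)$.
Its transform
\[
\tilde f(z)=\frac1{(1-\alpha)(1-z)}+\sum_{k\ge1}\frac{kg_k}{(k+\alpha)(k+z)}
\]
has positive real part.
As $\Phi$ is increasing, $F(t)\ge\int_0^1\Phi(t/y)\dd y\ge\Phi(t)$.
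So (iv) gives $B-A_\alpha\Phi=o(F)$, and $F\in\RV_\alpha$ by the computation in \eqref{eq:logder}.
Lemma~\ref{lem:AT}(b) now yields $\Phi\in\RV_\alpha$.
Since $B\sim A_\alpha\Phi$, we conclude that $B\in\RV_\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}
\begin{proof}[Proof of Theorem~\ref{thm:one}]
By Remark~\ref{rem:transfer}, conditions (ii), (iii) and (iv) mean $B\in\RV_1$, $V=o(B)$ and $\Phi=o(B)$, respectively.
We compare each condition with (iv).

By \eqref{eq:rep}, the function $\phi(y)-\phi(2y)/2$ is positive and continuous.
It tends to $1/4$ at infinity, and by \eqref{eq:phibounds} it is asymptotic to $y\log2$ at zero.
It therefore lies between two positive multiples of $1-e^{-y}$.
Summing over $y=tp_j$ shows that $\Phi=o(B)$ if and only if $B(2t)/B(t)\to2$.
Since $B(t)/t$ is monotone, this is equivalent to $B\in\RV_1$.
Thus (ii) and (iv) are equivalent.

Condition (iv) implies (iii) because $V\le2\Phi$.
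Conversely, for $\lambda>1$, \eqref{eq:phibounds} gives
\[
\Phi(t)\le V(\lambda t)+\sum_{j:\,\lambda tp_j<1}tp_j\le V(\lambda t)+\frac{B(t)}{\log\lambda}.
\]
Under (iii) we have $V(\lambda t)=o(B(t))$, since $B(\lambda t)\le\lambda B(t)$.
Letting $t\to\infty$ and then $\lambda\to\infty$ proves (iv).

The two outer terms of \eqref{eq:phibounds} differ by at most $\min\{y,1\}\le2(1-e^{-y})$. Hence
\[
0\le B(t)-tT(t)\le2\Phi(t).
\]
So (iv) implies $T(t)\sim B(t)/t$, which gives both (i) and $b_n\sim T(n)$.
Conversely, assume (i) and put $S(t)\coloneqq\sum_{j:\,tp_j<1}p_j\le1$.
Then $S(t)\log2\le T(t/2)-T(t)=o(T(t))$.
Karamata's theorem gives $\int_1^tT(s)\dd s\sim tT(t)\to\infty$. Therefore
\[
\Phi(t)\le\sum_{j\ge1}\min\{tp_j,1\}=\int_0^tS(s)\dd s=o(tT(t))=o(B(t)).
\]

Finally, let $V(t)=tL(t)$ with $L\in\RV_0$, and put
\[
L_1(t)\coloneqq\int_t^\infty\frac{L(s)}s\dd s,\qquad
L_2(t)\coloneqq\int_t^\infty\frac{L_1(s)}s\dd s=\int_t^\infty\frac{L(s)}s\log\frac st\dd s.
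\]
Integrating $V(s)=\sum_jI\{sp_j\ge1\}$ term by term gives $L_1(t)=\sum_j\min\{p_j,1/t\}$ and $L_2=T+L_1$.
Both are thus finite.
By \cite[Proposition 1.5.9b]{BGT}, if $\ell\in\RV_0$ and $\ell_1(t)=\int_t^\infty\ell(s)s^{-1}\dd s$ is finite, then $\ell_1\in\RV_0$ and $\ell=o(\ell_1)$.
Two applications give $L_2\in\RV_0$ and $L_1=o(L_2)$.
Hence $T\sim L_2$, which proves (i) and the stated formula.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}
\begin{proof}[Proof of Theorem~\ref{thm:all}]
We may replace $R_n$ by $B(t)/V(t)$.
The bound $V\le2B$ proves the first inequality, and also the last one when $\alpha^*=0$.

Suppose that $0\le\beta<\alpha^*$. By Lemma~\ref{lem:pos},
\[
\int_0^tD_\beta(s)s^{-\beta-1}\dd s\ge\frac12t^{-\beta}V(t),
\]
and the right side is unbounded.
So $D_\beta$ is positive at arbitrarily large points, and $\limsup B/V\ge C_\beta$.
Letting $\beta\uparrow\alpha^*$ proves the last inequality.

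The middle inequality is trivial if $\alpha^*=1$.
Otherwise let $\alpha^*<\beta<1$. Then $\tilde V(\beta)<\infty$, and Fubini's theorem gives
\[
\int_0^\infty D_\beta(s)s^{-\beta-1}\dd s=(\tilde\chi(\beta)-C_\beta)\tilde V(\beta)=0.
\]
By Lemma~\ref{lem:pos}, the integral over $(0,t)$ is positive for every $t$, so the integral over $(t,\infty)$ is negative.
Hence $\liminf B/V\le C_\beta$, and we let $\beta\downarrow\alpha^*$.

If $R_n$ has a limit, these inequalities identify it as $C_{\alpha^*}$.
Theorem~\ref{thm:main} or Theorem~\ref{thm:one} then gives $(b_n)\in\RV_{\alpha^*-1}$.
Conversely, suppose that $(b_n)\in\RV_{\alpha-1}$ for some real $\alpha$.
Since $B(t)\to\infty$ and $B(t)/t$ is decreasing, we have $0\le\alpha\le1$.
The same two theorems give $R_n\to C_\alpha$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:rate} and Corollary~\ref{cor:power}}
\begin{proof}[Proof of Theorem~\ref{thm:rate}]
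Put $\kappa\coloneqq(C_\beta-C_\alpha)/(\beta-\alpha)$, which is positive by Lemma~\ref{lem:roots}(a).
By Remark~\ref{rem:transfer}, the assertions about $b_n$ in (a) and (b) are equivalent to $D_\alpha=O(\varrho)$ and $D_\alpha/\varrho\to c\kappa$, respectively.
Fix $\sigma_0$ with $\max\{\alpha,\beta\}<\sigma_0<1$.

\emph{Sufficiency.}
Assume the bound on $\Delta$ in (a), which also follows from the condition on $\Delta$ in (b).
Replace $\varrho(t)$ by $\varrho(\max\{t,t_0\})$ for a large $t_0$.
Then $\varrho\ge1$, and \eqref{eq:potter} gives
\[
\varrho(\lambda t)\le2\varrho(t)\max\{\lambda^{-1/2},\lambda^{\sigma_0}\}\qquad(t,\lambda>0).
\]
Put $L(t)\coloneqq t^{-\alpha}V(t)$, so that $\Delta(t,\lambda)=(\lambda t)^\alpha(L(\lambda t)-L(t))$.
As $V$ is bounded on bounded sets, the hypothesis yields
\begin{equation}\label{eq:Linc}
|L(\lambda t)-L(t)|\le Mt^{-\alpha}\varrho(t)\qquad(t>0,\ 1\le\lambda\le2).
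\end{equation}
Apply this on successive dyadic intervals, starting from the smaller of $t$ and $\lambda t$. We obtain
\begin{align*}
|\Delta(t,\lambda)|&\le M\lambda^\alpha\sum_{0\le i\le\log_2\lambda}2^{-i\alpha}\varrho(2^it)\le M\varrho(t)\lambda^{\sigma_0}&&(\lambda\ge1),\\
|\Delta(t,\lambda)|&\le M\sum_{0\le i\le\log_2(1/\lambda)}2^{-i\alpha}\varrho(2^i\lambda t)\le M\varrho(t)\lambda^{-1/2}&&(\lambda<1).
\end{align*}
Since $B=\chi*V$ and $\tilde\chi(\alpha)=C_\alpha$,
\[
D_\alpha(t)=\int_0^\infty\chi(y)\Delta(t,1/y)\frac{\dd y}y.
\]
The function $\chi$ is a kernel on $[-1/2,\sigma_0]$, so $D_\alpha=O(\varrho)$.
Under the condition in (b), dominated convergence gives
\[
\frac{D_\alpha(t)}{\varrho(t)}\longrightarrow c\int_0^\infty\chi(y)\frac{y^{-\beta}-y^{-\alpha}}{\beta-\alpha}\frac{\dd y}y=c\kappa.
\]

\emph{Necessity.}
Assume that $D_\alpha=O(\varrho)$.
By \eqref{eq:G} and Lemma~\ref{lem:pos}, $V(t)\le2G_\alpha(t)=O(t^{\sigma_0})$, so Lemma~\ref{lem:inv} applies.
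With $Z\coloneqq\theta*D_\alpha-D_\alpha/C_\alpha$, it gives
\begin{equation}\label{eq:Delta}
\Delta(t,\lambda)=\frac{\lambda^\alpha}{C'(\alpha)}\int_1^\lambda D_\alpha(st)s^{-\alpha-1}\dd s+Z(\lambda t)-\lambda^\alpha Z(t).
\end{equation}
By Lemma~\ref{lem:AT}(a), $Z=O(\varrho)$.
The right side of \eqref{eq:Delta} is therefore $O(\varrho(t))$ uniformly for $1\le\lambda\le2$, which proves (a).

If moreover $D_\alpha/\varrho\to c\kappa$, the same lemma shows that $Z/\varrho$ has a finite limit $z_0$.
By \eqref{eq:Delta} and the uniform convergence theorem,
\[
\frac{\Delta(t,\lambda)}{\varrho(t)}\longrightarrow c_1\frac{\lambda^\beta-\lambda^\alpha}{\beta-\alpha},
\qquad c_1\coloneqq\frac{c\kappa}{C'(\alpha)}+(\beta-\alpha)z_0,
\]
locally uniformly in $\lambda>0$.
The sufficiency part now gives $D_\alpha/\varrho\to c_1\kappa$.
Since $\kappa>0$, we have $c_1=c$, which proves (b).
\end{proof}

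\begin{proof}[Proof of Corollary~\ref{cor:power}]
Apply Theorem~\ref{thm:rate}(a) with $\varrho(t)=t^\beta$.
If $V(t)=at^\alpha+O(t^\beta)$, the required bound on $\Delta$ is immediate.
Conversely, that bound gives $|L(\lambda t)-L(t)|\le Mt^{\beta-\alpha}$ for large $t$ and $1\le\lambda\le2$, where $L(t)=t^{-\alpha}V(t)$.
Since $\beta<\alpha$, summing over dyadic intervals extends this estimate to all $\lambda\ge1$.
Thus $L$ has a finite limit $a\ge0$, and $L(t)=a+O(t^{\beta-\alpha})$.
\end{proof}

\end{document}
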